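# A Short Proof of the Sequential Multi-Composition Rule for Pareto Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dali, Laghdir and Moustaid described the weak and proper Pareto subdifferentials of a multi-composed convex vector mapping by nets of subgradients at nearby points, with no qualification condition. We give a short proof of their theorem under the same assumptions: the data are defined on Banach spaces and satisfy closedness and monotonicity conditions, and the ordering cone of the image space has nonempty interior and is pointed in the proper case. The only results quoted are the separation theorem and the classical Brøndsted–Rockafellar lemma. The nets are obtained by separating a polytope from one epigraph, so no sum rule, conjugate function or ε-subdifferential calculus is needed. In reflexive spaces the same argument gives sequences and norm convergence.

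*Keywords:* Pareto subdifferential, multi-composed vector mappings, sequential subdifferential calculus, Brøndsted–Rockafellar lemma.

*2020 Mathematics Subject Classification:* 49J52, 90C25, 90C29, 90C48.

## 1. Introduction

Optimization problems whose objective is a chain of convex mappings were studied through duality by Wanka and Wilfer [16]. Exact multiplier rules for such problems need a qualification condition. Thibault [14, 15] showed that one can do without it by taking limits of subgradients at nearby points. Related scalar results are due to Penot [12], Fitzpatrick and Simons [6], Jules and Lassonde [8] and Boţ et al. [1, 2].

For vector mappings, Laghdir et al. [10] treated a single composition in reflexive spaces. Dali et al. [4, Theorem 3.5] then characterized the weak and proper Pareto subdifferentials of
$$f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_m$$
in arbitrary Banach spaces. Their proof imports a scalarization theorem from [5] and a sequential sum rule from [9], and the sum rule carries the analytic difficulty. Such rules are usually reached in two stages. One first establishes a dual formula, such as the Hiriart-Urruty–Phelps formula [7], a perturbational analogue of it [1], or the formula for the epigraph of the conjugate of a sum used in [11]. One then passes to exact subgradients by a refined Brøndsted–Rockafellar theorem.

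The aim of this note is to prove the theorem of [4], with the same hypotheses and conclusion, without this calculus. We replace the whole first stage by one separation of a polytope from an epigraph. The original Brøndsted–Rockafellar lemma is then applied once, to a function with separated variables. All the error terms in the theorem are controlled by one inequality, because they have the same sign. The construction produces only the $2m+5$ primal nets in the statement, whereas the proof in [4] produces $(m+2)(m+4)$ and discards the others.

Several ingredients are borrowed, although they are all proved below.

- Replacing the inner mappings by epigraph constraints is the device of [15] and [4].
- Lemma 3.1 is the scalarization theorem of El Maghri and Laghdir [5].
- Lemma 3.2 is the standard description of normals to an epigraph; compare [4, Lemma 3.4].
- The statement of Lemma 3.3 is a form of the known rules for sums and linear compositions [6, 12, 14, 15]. Its error bound is the one in Thibault's version of the Brøndsted–Rockafellar theorem [15], and applying that theorem on a product space is also a feature of [1].
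- The separation step adapts the textbook proof that ε-subgradients exist, with a polytope in place of a point.

What is offered here is thus a shorter route to a known formula.

Section 2 fixes the notation and states the two classical results that we quote. Section 3 contains the complete proof. Section 4 applies the argument to reflexive spaces and to efficient solutions.

## 2. Preliminaries

All spaces are real and all cones contain $0$. Let $X$ be a Banach space, $Z\ne\{0\}$ a Hausdorff topological vector space and $Q\subseteq Z$ a convex cone with $\operatorname{int}Q\neq\emptyset$. (The case $Z=\{0\}$ is tacitly excluded in [4] too, since Definition 2.1 needs a cone $\hat Q\subsetneq Z$.) Put $l(Q):=Q\cap-Q$, and call $Q$ *pointed* if $l(Q)=\{0\}$. Set
$$Q^*:=\{z^*\in Z^*: z^*\ge0\text{ on }Q\},\qquad Q^w:=Q^*\setminus\{0\},$$
$$Q^p:=\{z^*\in Z^*:z^*>0\text{ on }Q\setminus l(Q)\}.$$
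If $Q$ is pointed, then $Q^p\subseteq Q^w$, because $Q\neq\{0\}$.

We write $z_1\leqq_Q z_2$ for $z_2-z_1\in Q$ and adjoin to $Z$ a greatest element $+\infty_Z$, absorbing for addition. The same notation is used in every ordered space, and all mappings send $+\infty$ to $+\infty$. For $F:X\to Z\cup\{+\infty_Z\}$ let
$$\operatorname{dom}F:=F^{-1}(Z),\qquad \operatorname{epi}F:=\{(x,z)\in X\times Z:F(x)\leqq_Q z\}.$$
For every $z^*\in Q^*$, including $z^*=0$, the function $z^*\circ F$ equals $+\infty$ outside $\operatorname{dom}F$.

The mapping $F$ is *proper* if $\operatorname{dom}F\ne\emptyset$, *$Q$-convex* if $\operatorname{epi}F$ is convex (equivalently, if the convexity inequality holds for $\leqq_Q$), and *$Q$-epi closed* if $\operatorname{epi}F$ is closed. A mapping between ordered spaces is *nondecreasing on a set* if it preserves the order between points of that set. The symbol $\partial$ denotes the subdifferential of convex analysis. The indicator $\delta_C$ (resp. $\delta^v_C$) equals $0$ on $C$ and $+\infty$ (resp. $+\infty_Z$) elsewhere. The space of continuous linear operators from $X$ to $Z$ is $\mathrm L(X,Z)$.

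**Definition 2.1.** Let $\bar x\in\operatorname{dom}F$, $A\in\mathrm L(X,Z)$ and
$$M:=\{F(x)-F(\bar x)-A(x-\bar x):x\in\operatorname{dom}F\}.\tag{1}$$

- $A\in\partial^wF(\bar x)$, the *weak Pareto subdifferential*, if $M$ does not meet $-\operatorname{int}Q$.
- $A\in\partial^pF(\bar x)$, the *proper Pareto subdifferential*, if $M$ does not meet $-(\hat Q\setminus l(\hat Q))$ for some convex cone $\hat Q\subsetneq Z$ with $Q\setminus l(Q)\subseteq\operatorname{int}\hat Q$.

For $\sigma\in\{w,p\}$, the point $\bar x$ is *$\sigma$-efficient* for $F$ if $0\in\partial^\sigma F(\bar x)$.

**Definition 2.2.** The mapping $F$ is *lower semicontinuous* if the following holds at every $x\in X$. For each open set $V\subseteq Z$ containing $F(x)$ (each nonempty open set, if $F(x)=+\infty_Z$), some neighborhood of $x$ is mapped by $F$ into $(V+Q)\cup\{+\infty_Z\}$.

**Remark 2.3.** If $F$ is lower semicontinuous and $z^*\in Q^w$, then $z^*\circ F$ is lower semicontinuous. Indeed, for a real $\alpha<(z^*\circ F)(x)$, apply the definition to the nonempty open set $V=\{z^*>\alpha\}$, which satisfies $V+Q=V$.

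The next two theorems are the only results used without proof.

**Theorem 2.4.** (Separation; see [13, Theorem 3.4]) *Let $B$ and $D$ be disjoint nonempty convex subsets of a Hausdorff topological vector space.*

(i) *If $D$ is open, there are a continuous linear functional $\ell$ and $c\in\mathbb R$ with $\ell<c$ on $D$ and $\ell\ge c$ on $B$.*

(ii) *If the space is locally convex, $D$ is compact and $B$ is closed, there are a continuous linear functional $\ell$ and $c\in\mathbb R$ with $\ell<c$ on $D$ and $\ell>c$ on $B$.*

**Theorem 2.5.** (Brøndsted and Rockafellar [3]) *Let $E$ be a Banach space and let $\theta:E\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with $\theta(0)=0$. Suppose that $\xi\in E^*$ and $\varepsilon>0$ satisfy $\theta\ge\xi-\varepsilon^2$ on $E$. Then there are $e\in\operatorname{dom}\theta$ and $e^*\in\partial\theta(e)$ with $\|e\|\le\varepsilon$ and $\|e^*-\xi\|\le\varepsilon$.*

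## 3. The sequential formula for multi-composed convex vector mappings

Let $m\ge2$, and let $Y_0,\dots,Y_m$ be Banach spaces ordered by convex cones $K_0,\dots,K_m$. We study
$$H:=f+\varphi\circ\psi+g\circ h_1\circ\cdots\circ h_m:X\to Z\cup\{+\infty_Z\}.$$
To treat similar terms together, put
$$Y_{m+1}:=X,\qquad h_0:=\psi,\qquad (g_0,g_1,g_{m+1}):=(\varphi,g,f),\qquad I:=\{0,1,m+1\}.$$
Let $s(0):=m+1$ and $s(i):=i+1$ for $1\le i\le m$, so that $h_i$ is defined on $Y_{s(i)}$. The hypotheses of [4] read as follows.

- **(H1)** For $k\in I$, the mapping $g_k:Y_k\to Z\cup\{+\infty_Z\}$ is proper, $Q$-convex and lower semicontinuous.
- **(H2)** For $0\le i\le m$, the mapping $h_i:Y_{s(i)}\to Y_i\cup\{+\infty_{Y_i}\}$ is proper, $K_i$-convex and $K_i$-epi closed.
- **(H3)** The mappings $g_0,g_1,h_1,\dots,h_{m-1}$ are nondecreasing on their domains. Moreover, $h_k(\operatorname{dom}h_k)\subseteq\operatorname{dom}g_k$ for $k=0,1$, and $h_{i+1}(\operatorname{dom}h_{i+1})\subseteq\operatorname{dom}h_i$ for $1\le i\le m-1$.

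We need three lemmas. The first two are elementary, and the third constructs the nets.

**Lemma 3.1.** *Let $F:X\to Z\cup\{+\infty_Z\}$ be $Q$-convex, $\bar x\in\operatorname{dom}F$, $A\in\mathrm L(X,Z)$ and $\sigma\in\{w,p\}$, with $Q$ pointed if $\sigma=p$. Then $A\in\partial^\sigma F(\bar x)$ if and only if $z^*\circ A\in\partial(z^*\circ F)(\bar x)$ for some $z^*\in Q^\sigma$.*

**Proof.** The last inclusion says that $z^*\ge0$ on the set $M$ in (1). Note that $0\in M$ and that $M+Q$ is convex, being an affine image of $\operatorname{epi}F$.

($\Rightarrow$) Let $\hat Q$ be the cone of Definition 2.1 if $\sigma=p$, and let $\hat Q:=Q$ if $\sigma=w$. In both cases $Q\subseteq\hat Q$, so $U:=\operatorname{int}\hat Q$ is nonempty and $U+Q\subseteq U$. Also $M$ does not meet $-U$. For $\sigma=p$ this holds because a point of $U\cap l(\hat Q)$ would give $0\in U$, hence $\hat Q=Z$.

Thus $M+Q$ does not meet $-U$. Theorem 2.4(i) gives $z^*$ and $c$ with $z^*<c$ on $-U$ and $z^*\ge c$ on $M+Q$. Since $0$ lies in the closure of both sets, $c=0$. So $z^*>0$ on $U$ and $z^*\geq0$ on $M\cup Q$, and in particular $z^*\in Q^\sigma$.

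($\Leftarrow$) The half-space $\hat Q:=\{z^*\ge0\}\subsetneq Z$ satisfies $\operatorname{int}\hat Q=\hat Q\setminus l(\hat Q)=\{z^*>0\}$. The latter set does not meet $-M$, contains $\operatorname{int}Q$, and contains $Q\setminus l(Q)$ if $\sigma=p$. □

**Lemma 3.2.** *Let $0\le i\le m$ and $(a,b)\in\operatorname{epi}h_i$. Then $(a^*,b^*)\in\partial\delta_{\operatorname{epi}h_i}(a,b)$ if and only if*
$$-b^*\in K_i^*,\qquad\langle b^*,b-h_i(a)\rangle=0,\qquad a^*\in\partial\big((-b^*)\circ h_i\big)(a).$$

**Proof.** The points of $\operatorname{epi}h_i$ are the pairs $(v,h_i(v)+q)$ with $v\in\operatorname{dom}h_i$ and $q\in K_i$. So the inclusion says that
$$\big[\langle a^*,v\rangle+\langle b^*,h_i(v)\rangle\big]+\langle b^*,q\rangle$$
is largest at $v=a$, $q=b-h_i(a)$. The two variables are independent. Maximality in $q$ over the cone $K_i$ amounts to the first two conditions, and maximality in $v$ to the third. □

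**Lemma 3.3.** *Let $Y,E_1,\dots,E_n$ be Banach spaces, $\bar y\in Y$, $y^*\in Y^*$ and $L_r\in\mathrm L(Y,E_r)$. Let $\theta_r:E_r\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite at $\bar e_r:=L_r\bar y$, for $r=1,\dots,n$. Then $y^*\in\partial\big(\sum_r\theta_r\circ L_r\big)(\bar y)$ if and only if there are nets $e_{r,j}\in\operatorname{dom}\theta_r$ and $e^*_{r,j}\in\partial\theta_r(e_{r,j})$, $j\in J$, such that for each $r$*
$$\|e_{r,j}-\bar e_r\|\to0,\qquad\gamma_{r,j}:=\theta_r(\bar e_r)-\theta_r(e_{r,j})+\langle e^*_{r,j},e_{r,j}-\bar e_r\rangle\to0,$$
*and $\sum_r e^*_{r,j}\circ L_r\to y^*$ in the weak-star topology.*

**Proof.** ($\Leftarrow$) For $y\in Y$, the subgradient inequality reads
$$\theta_r(L_ry)\ge\theta_r(\bar e_r)+\langle e^*_{r,j}\circ L_r,\,y-\bar y\rangle-\gamma_{r,j}.$$
Sum over $r$ and pass to the limit.

($\Rightarrow$) After translating and subtracting constants, we may assume that $\bar y=0$ and $\theta_r(0)=0$. On $E:=\prod_rE_r$, with the sum norm, put $\theta(e):=\sum_r\theta_r(e_r)$, and let $L:=(L_1,\dots,L_n)$. The function $\theta$ is convex and lower semicontinuous, and the hypothesis is $\theta\circ L\ge y^*$.

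Fix $j=(S,\varepsilon)$, where $S\subseteq Y$ is finite and nonempty and $\varepsilon>0$. Let $C$ be the convex hull of $S\cup-S$. The polytope
$$D:=\{(Ly,\ \langle y^*,y\rangle-\varepsilon^2):y\in C\}$$
is compact and does not meet the closed convex set $\operatorname{epi}\theta$. By Theorem 2.4(ii), some functional $(e,\tau)\mapsto\lambda\tau-\langle\xi,e\rangle$ is $<c$ on $D$ and $>c$ on $\operatorname{epi}\theta$. Testing at $(0,-\varepsilon^2)\in D$ and $(0,0)\in\operatorname{epi}\theta$ gives $-\lambda\varepsilon^2<c<0$. So $\lambda>0$, and we rescale to $\lambda=1$. Since $C=-C$, the two separation inequalities yield
$$\theta\ge\xi-\varepsilon^2\ \text{ on }E,\qquad|\xi\circ L-y^*|\le\varepsilon^2\ \text{ on }C.\tag{2}$$

Theorem 2.5 now provides $e_j=(e_{r,j})_r$ and $e_j^*=(e^*_{r,j})_r\in\partial\theta(e_j)$ with $\|e_j\|\le\varepsilon$ and $\|e_j^*-\xi\|\le\varepsilon$. Varying one coordinate at a time shows that $e^*_{r,j}\in\partial\theta_r(e_{r,j})$, and hence $\gamma_{r,j}\ge0$. By (2),
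$$\sum_r\gamma_{r,j}=\langle e_j^*-\xi,e_j\rangle+\big(\langle\xi,e_j\rangle-\theta(e_j)\big)\le2\varepsilon^2$$
and
$$|\langle e_j^*\circ L-y^*,y\rangle|\le\varepsilon^2+\varepsilon\|Ly\|\qquad(y\in C).\tag{3}$$
Direct the pairs $(S,\varepsilon)$ by increasing $S$ and decreasing $\varepsilon$. Every $y\in Y$ eventually belongs to $S$, so all the required limits follow. □

We now state and prove the theorem of Dali et al.

**Theorem 3.4.** ([4, Theorem 3.5]) *Assume* (H1)–(H3). *Let $\bar x\in\operatorname{dom}H$, $\bar y_{m+1}:=\bar x$ and $\bar y_i:=h_i(\bar y_{s(i)})$ for $i=m,\dots,0$. Let $A\in\mathrm L(X,Z)$ and $\sigma\in\{w,p\}$, with $Q$ pointed if $\sigma=p$. Then $A\in\partial^\sigma H(\bar x)$ if and only if there are $z^*\in Q^\sigma$ and nets, indexed by a common directed set $J$,*
$$u_{k,j}\in\operatorname{dom}g_k,\qquad u^*_{k,j}\in Y_k^*\qquad(k\in I),$$
$$(a_{i,j},b_{i,j})\in\operatorname{epi}h_i,\qquad(a^*_{i,j},b^*_{i,j})\in Y^*_{s(i)}\times Y_i^*\qquad(0\le i\le m),$$
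*with the following properties.*

(a) *For $k\in I$,*
$$\begin{cases}u^*_{k,j}\in\partial(z^*\circ g_k)(u_{k,j}),\qquad\|u_{k,j}-\bar y_k\|\to0,\\[2pt] (z^*\circ g_k)(u_{k,j})-(z^*\circ g_k)(\bar y_k)-\langle u^*_{k,j},u_{k,j}-\bar y_k\rangle\to0.\end{cases}$$

(b) *For $0\le i\le m$,*
$$\begin{cases}-b^*_{i,j}\in K_i^*,\qquad\langle b^*_{i,j},b_{i,j}-h_i(a_{i,j})\rangle=0,\qquad a^*_{i,j}\in\partial\big((-b^*_{i,j})\circ h_i\big)(a_{i,j}),\\[2pt] \|a_{i,j}-\bar y_{s(i)}\|\to0,\qquad\|b_{i,j}-\bar y_i\|\to0,\\[2pt] \langle a^*_{i,j},a_{i,j}-\bar y_{s(i)}\rangle+\langle b^*_{i,j},b_{i,j}-\bar y_i\rangle\to0.\end{cases}$$

(c) *In the weak-star topologies,*
$$\begin{cases}u^*_{m+1,j}+a^*_{0,j}+a^*_{m,j}\to z^*\circ A,\\[2pt] u^*_{k,j}+b^*_{k,j}\to0\quad(k=0,1),\qquad a^*_{i-1,j}+b^*_{i,j}\to0\quad(2\le i\le m).\end{cases}$$

Only the names of the nets differ from [4]. There, $u_{m+1,j}$ and $u_{0,j}$ are called $x_j$ and $y_{0,j}$. The pair $(a_{i,j},b_{i,j})$ is called $(w_j,w_{0,j})$ for $i=0$, $(v^i_{i+1,j},v^i_{i,j})$ for $0<i<m$, and $(v^m_j,v^m_{m,j})$ for $i=m$. The starred nets correspond in the same way.

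**Proof.** For $x\in X$, define the intermediate values $t_{m+1}(x):=x$ and $t_i(x):=h_i(t_{s(i)}(x))$ for $i=m,\dots,0$, and write $t=(t_0,\dots,t_{m+1})$. Then $H=\sum_{k\in I}g_k\circ t_k$ and $\bar y=t(\bar x)$. On $Y:=\prod_{k=0}^{m+1}Y_k$, consider the $Q$-convex mapping
$$G(y):=\sum_{k\in I}g_k(y_k)+\sum_{i=0}^m\delta^v_{\operatorname{epi}h_i}(y_{s(i)},y_i).$$
We claim that
$$H(x)=G(t(x))\quad(x\in\operatorname{dom}H),\qquad H(y_{m+1})\leqq_QG(y)\quad(y\in\operatorname{dom}G).\tag{4}$$

The equality is clear. For the inequality, let $y\in\operatorname{dom}G$ and write $t_i$ for $t_i(y_{m+1})$. The epigraph constraints give $t_0\leqq_{K_0}y_0$ and $t_m\leqq_{K_m}y_m$. Suppose that $t_{i+1}\leqq_{K_{i+1}}y_{i+1}$, where $1\le i<m$. Both points lie in $\operatorname{dom}h_i$, the first by (H3) and the second because $(y_{i+1},y_i)\in\operatorname{epi}h_i$. Hence
$$t_i=h_i(t_{i+1})\leqq_{K_i}h_i(y_{i+1})\leqq_{K_i}y_i.$$
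By descending induction, $t_1\leqq_{K_1}y_1$. For $k=0,1$, both $t_k$ and $y_k$ lie in $\operatorname{dom}g_k$, so $g_k(t_k)\leqq_Qg_k(y_k)$. This proves (4).

By (4), $\operatorname{epi}H$ is the image of $\operatorname{epi}G$ under $(y,z)\mapsto(y_{m+1},z)$, so $H$ is $Q$-convex. By Lemma 3.1, $A\in\partial^\sigma H(\bar x)$ if and only if $z^*\circ A\in\partial(z^*\circ H)(\bar x)$ for some $z^*\in Q^\sigma$. This inclusion is equivalent to
$$(0,\dots,0,z^*\circ A)\in\partial(z^*\circ G)(\bar y).\tag{5}$$
Indeed, $G(\bar y)=H(\bar x)$, so the inequality in (4) gives (5). The converse follows by testing (5) at $y=t(x)$ for $x\in\operatorname{dom}H$.

Finally, $z^*\circ G$ is the sum of the functions $z^*\circ g_k$ and $\delta_{\operatorname{epi}h_i}$, composed with the projections $y\mapsto y_k$ and $y\mapsto(y_{s(i)},y_i)$. These functions are convex and lower semicontinuous by (H1), (H2) and Remark 2.3, and they are finite at the projections of $\bar y$. So Lemma 3.3 characterizes (5). Its conditions on the functions $z^*\circ g_k$ are (a). Its conditions on the indicators are (b), by Lemma 3.2. Its weak-star limit, read coordinate by coordinate, is (c). □

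**Remark 3.5.** For $k=0,1$, the inclusion $h_k(\operatorname{dom}h_k)\subseteq\operatorname{dom}g_k$ served only to obtain $g_k(t_k)\leqq_Qg_k(y_k)$. It can be dropped if $g_k$ is nondecreasing on all of $Y_k$. So the proof also covers the variant in [4, Remark 3.1].

**Remark 3.6.** Theorem 2.5 concerns a single function and says nothing about sums or compositions. Some principle of this kind has to enter any proof, because Theorem 3.4 implies the density theorem of [3]. To see this, let $Z$ and $Y_0,\dots,Y_m$ be $\mathbb R$ with its usual order, let $\bar x\in\operatorname{dom}f$ and $\psi=\delta_{\{\bar x\}}$, and let $\varphi,g,h_1,\dots,h_m$ vanish. Then $0\in\partial H(\bar x)$, and (a) shows that $\bar x$ is a limit of points where $f$ is subdifferentiable.

## 4. Applications

The applications in [4, Section 4] are set in reflexive spaces and are stated with sequences and norm limits. That form of the rule follows from the same proof, with a ball in place of the set $C$.

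**Corollary 4.1.** *Under the hypotheses of Theorem 3.4, suppose that $X,Y_0,\dots,Y_m$ are reflexive. Then the equivalence holds with sequences in place of nets and with norm convergence in* (c). *In particular, $\bar x$ is $\sigma$-efficient for $H$ if and only if there are $z^*\in Q^\sigma$ and such sequences for $A=0$.*

**Proof.** Sufficiency is contained in Theorem 3.4. For necessity, note that $Y=\prod_kY_k$ is reflexive. In the proof of Lemma 3.3, let $C$ be the closed unit ball of $Y$ and let $\varepsilon=1/j$, $j=1,2,\dots$. Then $D$ is weakly compact and the closed convex set $\operatorname{epi}\theta$ is weakly closed, so Theorem 2.4(ii) applies in the weak topology of $E\times\mathbb R$. The rest of the argument is unchanged, and (3) becomes
$$\|e_j^*\circ L-y^*\|\le j^{-2}+j^{-1}\|L\|\to0.$$
The last assertion follows from Definition 2.1. □

## References

[1] R. I. Boţ, E. R. Csetnek, G. Wanka: *Sequential optimality conditions in convex programming via perturbation approach*, J. Convex Analysis 15/1 (2008) 149–164.

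[2] R. I. Boţ, E. R. Csetnek, G. Wanka: *Sequential optimality conditions for composed convex optimization problems*, J. Math. Analysis Appl. 342/2 (2008) 1015–1025.

[3] A. Brøndsted, R. T. Rockafellar: *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[4] I. Dali, M. Laghdir, M. B. Moustaid: *Sequential Pareto subdifferential multi-composition rule and application to multiobjective minimax location problems*, Minimax Theory Appl. 7/1 (2022) 131–158.

[5] M. El Maghri, M. Laghdir: *Pareto subdifferential calculus for convex vector mappings and applications to vector optimization*, SIAM J. Optimization 19/4 (2009) 1970–1994.

[6] S. P. Fitzpatrick, S. Simons: *The conjugates, compositions and marginals of convex functions*, J. Convex Analysis 8/2 (2001) 423–446.

[7] J.-B. Hiriart-Urruty, R. R. Phelps: *Subdifferential calculus using ε-subdifferentials*, J. Funct. Analysis 118 (1993) 154–166.

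[8] F. Jules, M. Lassonde: *Formulas for subdifferentials of sums of convex functions*, J. Convex Analysis 9/2 (2002) 519–533.

[9] M. Laghdir, I. Dali, M. B. Moustaid: *A generalized sequential formula for subdifferential of multi-composed functions defined on Banach spaces and applications*, Pure Appl. Funct. Analysis 5/4 (2020) 999–1023.

[10] M. Laghdir, A. Rikouane, Y. A. Fajri, E. Tazi: *Sequential Pareto subdifferential composition rule and sequential efficiency*, J. Nonlinear Convex Analysis 18/12 (2017) 2177–2187.

[11] M. B. Moustaid, M. Laghdir, I. Dali, A. Rikouane: *Sequential Henig proper optimality conditions for multiobjective fractional programming problems via sequential proper subdifferential calculus*, arXiv:2302.10297 (2023).

[12] J.-P. Penot: *Subdifferential calculus without qualification assumptions*, J. Convex Analysis 3/2 (1996) 207–219.

[13] W. Rudin: *Functional Analysis*, 2nd ed., McGraw-Hill, New York (1991).

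[14] L. Thibault: *A generalized sequential formula for subdifferentials of sums of convex functions defined on Banach spaces*, in: *Recent Developments in Optimization*, Lecture Notes in Economics and Mathematical Systems 429, Springer, Berlin (1995) 340–345.

[15] L. Thibault: *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optimization 35/4 (1997) 1434–1444.

[16] G. Wanka, O. Wilfer: *A Lagrange duality approach for multi-composed optimization problems*, Top 25/2 (2017) 288–313.
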